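\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb{R}}\def\XX{\mathbb{X}}\def\VV{\mathbb{V}}\def\WW{\mathbb{W}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bE{\mathbf{E}}
\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}
\def\bK{\mathbf{K}}\def\bL{\mathbf{L}}\def\bM{\mathbf{M}}\def\bN{\mathbf{N}}
\def\bO{\mathbf{O}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bR{\mathbf{R}}
\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\bPi{\boldsymbol{\Pi}}\def\bDelta{\boldsymbol{\Delta}}
\def\st{\sigma_t}\def\sa{\sigma_a}\def\sgs{\sigma_s}
\def\sgrad{s\cdot\nabla}\def\tp{^{\intercal}}

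\title{On solvers of nearly linear complexity for three-dimensional radiative transfer on unstructured quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative methods for the mixed finite element discretization of radiative transfer solve, for every angular cell, a strongly anisotropic diffusion problem that is not aligned with the mesh. We construct a spectrally equivalent inverse for these problems with $O(n_R)$ setup and $O(n_R\log^{3/2}n_R)$ application cost, where $n_R$ is the number of spatial unknowns. The result holds on all shape regular, quasi-uniform triangular and tetrahedral meshes, uniformly in the angular mesh. The optical parameters are elementwise constant. The attenuation has bounded contrast on each of a fixed number of convex subdomains resolved by the mesh, and may jump arbitrarily between them. The proof rests on a multilevel method that applies to every bounded, positive definite matrix with a local stencil on a two- or three-dimensional grid that dominates the second difference in just one direction. As a consequence, on convex domains the full system is solved to accuracy $\varepsilon$ in $O(\Theta\log(2\Theta/\varepsilon))$ steps, each consisting of one application of scattering and nearly linear further work. Here $\Theta=\min\{1/(1-c),\chi/(1-g)\}$, with scattering ratio $c$, anisotropy factor $g$ and global contrast $\chi$, so that the number of steps is bounded independently of both meshes and of the optical thickness.
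\end{abstract}

\noindent\textbf{Key words.} anisotropic radiative transfer, non-aligned anisotropic diffusion, multilevel preconditioning, complexity

\noindent\textbf{AMS subject classifications.} 65F08, 65F10, 65N22, 65N30, 65N55

\section{Introduction}
In optical tomography, heat transfer and reactor physics, the intensity $u(s,r)$ of particles at a position $r\in R\subset\RR^d$ that move in a direction $s$ of the unit sphere $S\subset\RR^3$ is governed by the radiative transfer equation
\begin{align}\label{eq:rte}
\sgrad u(s,r)+\st(r)u(s,r)=\sgs(r)\int_S k(s\cdot s')u(s',r)\,ds'+q(s,r),
\end{align}
with $u$ prescribed on the inflow boundary. The attenuation $\st=\sa+\sgs$ is the sum of the absorption and scattering rates. A typical phase function $k$ is that of Henyey and Greenstein with anisotropy factor $0\le g<1$.

A discretization with $n_S$ angular and $n_R$ spatial unknowns leads to a linear system of size proportional to $n_Sn_R$. We ask whether this system can be solved with nearly proportional work, when all inner solvers are counted. We consider the mixed finite element method of \cite{ES12,PS20,DPS}, and our main interest is the case $d=3$ with unstructured meshes.

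\subsection{Related work}
Most solvers for \eqref{eq:rte} alternate between an inversion of transport and a low-dimensional correction; see \cite{AL02}. For the mixed method, D\"olz, Palii and Schlottbom \cite{DPS} proved mesh-independent convergence of such an iteration and showed how to apply scattering by $\mathcal H^2$-matrices. They obtained linear cost per step under the hypothesis that certain anisotropic diffusion problems, one for each angular cell, can be solved in linear complexity, and they left the analysis of such a solver open. The same problems occur in \cite{PS20,BS24}. Schlottbom \cite{S26a,S26b} has recently proved contraction rates for diffusion synthetic acceleration that are uniform in the scattering ratio. These results concern isotropic scattering and exact inversion of transport.

The difficulty is that an angular cell of diameter $h_S$ produces an anisotropy ratio of order $h_S^{-2}$, and that one spatial mesh has to serve all directions. Classical multigrid theory for anisotropic diffusion requires aligned meshes, see, e.g., \cite{BZ01}. Yu, Xu and Zikatanov \cite{YXZ} proved uniform convergence of a two-level method on rotated uniform meshes in the plane. Algebraic methods such as \cite{MOSS,SAWT} perform well in experiments, but we know of no proof that they have nearly linear cost uniformly in the anisotropy. Preconditioning by an isotropic problem, or by a graph Laplacian as in \cite{BHV08}, gives a bound of order $h_S^{-1}\sim n_S^{1/2}$ on the number of iterations. For $d=3$ and a fixed medium, plain conjugate gradients need $O(n_R^{1/3})$ iterations, and nested dissection needs $O(n_R^2)$ operations. To our knowledge, the best available bound for inverting transport to fixed accuracy on general tetrahedral meshes is therefore of order $n_Sn_R\min\{n_S^{1/2},n_R^{1/3}\}$.

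Our construction uses several known ideas: fictitious and auxiliary spaces \cite{Nep91,Xu96}, hierarchical bases \cite{Yse86}, and the Chebyshev stabilization of multilevel cycles \cite{AV89}. A W-cycle whose condition number grows linearly with the number of levels was analyzed for graph Laplacians in \cite{BCKZ13}. Semicoarsening and coarse operators with modified cross-stream dissipation were proposed for non-elliptic model problems in \cite{Yav98,BD99}.

\subsection{Approach and contribution}
In the notation of \cite{DPS}, the system for the even and odd parts of $u$ reads
\begin{align}\label{eq:mixed}
\bB\begin{bmatrix}u^+\\u^-\end{bmatrix}=\begin{bmatrix}q^+\\-q^-\end{bmatrix},\qquad
\bB=\begin{bmatrix}\bR+\bM^+-\bK^+&-\bA\tp\\-\bA&-(\bM^--\bK^-)\end{bmatrix}.
\end{align}
The matrices $\bA$, $\bM^\pm$, $\bK^\pm$ and $\bR$ represent streaming, attenuation, scattering and the boundary condition. With $c=\|\sgs/\st\|_\infty$, the hypothesis of \cite{DPS} concerns the block diagonal matrix
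\[
\bE_0=(1-cg)^{-1}\bA\tp(\bM^-)^{-1}\bA+\bM^++\bR .
\]
We assume that $d\in\{2,3\}$, that $R$ is a convex polytope, that the spatial mesh is shape regular and quasi-uniform, and that the optical parameters are elementwise constant. We further assume that $\st$ has bounded contrast on each of a fixed number of convex subdomains resolved by the mesh. Our two main results are as follows.
\begin{itemize}
\item[(i)] There is a matrix $\bZ$ with $\frac12\bE_0^{-1}\le\bZ\le\bE_0^{-1}$ that can be set up in $O(n_Sn_R)$ and applied in $O(n_Sn_R\log^{3/2}n_R)$ operations. The constants do not depend on the angular mesh, on $c$ and $g$, on the size of $\st$, or on its jumps between subdomains (Theorem~\ref{thm:sweep}). This establishes the hypothesis of \cite{DPS} up to the logarithmic factor.
\item[(ii)] The system \eqref{eq:mixed} can be solved to relative accuracy $\varepsilon$ in $O(\Theta\log(2\Theta/\varepsilon))$ steps, where
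\begin{align}\label{eq:Theta}
\Theta=\min\Big\{\frac1{1-c},\frac{\chi}{1-g}\Big\},\qquad \chi=\frac{\max\st}{\min\st}.
\end{align}
A step takes one multiplication by $\bK^\pm$ and $O(n_Sn_R\log^{3/2}n_R)$ further operations (Theorem~\ref{thm:full}). Pure scattering, $c=1$, and any optical thickness are allowed.
\end{itemize}

The low-energy vectors of a block of $\bE_0$ depend on the position of the individual faces of the mesh relative to the direction $s$. We avoid describing them. By sampling on a grid of parallel lines, we pass to a matrix $\bL+\bG$, where $\bL$ is the second difference along the lines, and where $\bG$ is only known to be local, bounded and positive semidefinite. We then coarsen along the lines, and on level $l$ we use $\bL+4^{-l}\bG$ in place of the Galerkin matrix. After rescaling, the coarse problem belongs to the same class as the fine one. The damping costs a factor of four in the condition number, and two Chebyshev steps recover this factor up to an additive constant. Two steps are affordable because the coarse problem has half the size.

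This argument is not specific to radiative transfer. It covers all positive definite grid matrices with a bounded local stencil that are elliptic in one direction, for $d\le3$ (Corollary~\ref{cor:grid}). It also covers Dirichlet problems for diffusion along an arbitrary Lipschitz direction field in any dimension, provided that there is a reaction term of at least unit size (Theorem~\ref{thm:curved}).

\subsection{Outline}
Section~\ref{sec:prelim} fixes the assumptions and recalls two standard tools. The multilevel method is analyzed in Section~\ref{sec:lines} and transferred to unstructured meshes in Section~\ref{sec:transport}. Section~\ref{sec:full} treats the mixed system, and Section~\ref{sec:conclusions} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We identify finite element functions with their coefficient vectors. For a symmetric matrix $\bF$ we write $\bF[u]=u\tp\bF u$, and inequalities between matrices refer to these quadratic forms. The Euclidean norm is $|\cdot|$ and the norm of $L^2(U)$ is $\|\cdot\|_U$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(S\times R)$. Complexity is measured in exact arithmetic operations.

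\subsection{Assumptions on the meshes and the optical parameters}
\begin{itemize}
\item[(A1)] $R\subset\RR^d$, $d\in\{2,3\}$, is a convex polytope, scaled to have diameter one. It carries a conforming simplicial mesh whose elements $T$ have diameter at most $h$ and contain a ball of radius $\rho h$. The triangulation of $S$ is invariant under $s\mapsto-s$.
\item[(A2)] $\sa,\sgs\ge0$ are constant on each element, and $\st>0$.
\item[(A3)] $\overline R$ is the union of closed convex sets $R_1,\dots,R_M$ with disjoint interiors. Each of them is a union of elements, and the values of $\st$ on the elements of one $R_m$ differ at most by a factor $\chi_0$.
\item[(A4)] The integral operator $\mathcal S$ in \eqref{eq:rte} is self-adjoint on $L^2(S)$, preserves parity, and satisfies $\mathcal S1=1$. On functions with mean zero, $0\le\mathcal S\le g<1$.
\end{itemize}
The Henyey--Greenstein operator has the eigenvalues $g^j$, $j\ge0$, and satisfies (A4). The lattice geometry of \cite{DPS} satisfies (A3) with $\chi_0=1$ for all values of the parameters. For $d=2$, functions of $r$ are regarded as independent of a third coordinate. Unless stated otherwise, the constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $R$, $\rho$, $M$, $\chi_0$ and the polynomial degree $p$ introduced next.

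\subsection{Galerkin approximation}
Let $\XX_h$ be the space of continuous piecewise polynomials of degree $p\ge1$, with its Lagrange basis and dimension $n_R$. The space $\WW_h^+$ is the tensor product of $\XX_h$ with the $n_S$-dimensional space of even, piecewise constant functions on $S$. The space $\VV_h^-$ is the tensor product of the discontinuous piecewise polynomials of degree $p-1$ on $R$ with the odd functions on $S$ that are linear forms in $s$ on each cell. Thus $\sgrad\WW_h^+\subset\VV_h^-$, and $p=1$ is the case considered in \cite{DPS}. The matrices in \eqref{eq:mixed} are given by
\begin{gather*}
v\tp\bA u=(\sgrad u,v),\qquad \bR[u]=\int_S\int_{\partial R}|s\cdot n|\,u^2,\\
\bM^\pm[u]=(\st u,u),\qquad\bK^\pm[u]=(\sgs\mathcal Su,u),
\end{gather*}
where $n$ is the outer normal. We regard the angular integrals in these matrices as given. For positive, elementwise constant functions $\sigma,\sigma'$ we define
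\begin{align}\label{eq:Esigma}
\bE_{\sigma,\sigma'}[u]=(\sigma^{-1}\sgrad u,\sgrad u)+(\sigma'u,u)+\bR[u],\qquad u\in\WW_h^+ .
\end{align}
Since $\st^{-1}\sgrad u\in\VV_h^-$, we have $\bE_0=\bE_{(1-cg)\st,\st}$.

\subsection{Two standard tools}
The first tool is the fictitious space lemma \cite{Nep91,Xu96}.
\begin{lemma}\label{lem:fictitious}
Let $\bF$ and $\bH$ be symmetric positive definite. Let $\bQ$ satisfy $\bF[\bQ z]\le c_1\bH[z]$ for all $z$, and suppose that every $u$ can be written as $u=\bQ z$ with $\bH[z]\le c_0\bF[u]$. Then $c_0^{-1}\bF^{-1}\le\bQ\bH^{-1}\bQ\tp\le c_1\bF^{-1}$.
\end{lemma}
\begin{proof}
Compare $(\bQ\bH^{-1}\bQ\tp)[f]=\sup_z(f\tp\bQ z)^2/\bH[z]$ with $\bF^{-1}[f]=\sup_u(f\tp u)^2/\bF[u]$.
\end{proof}
The second tool is Chebyshev acceleration.
\begin{lemma}\label{lem:cheb}
Let $\bF$ be symmetric positive definite and $\kappa^{-1}\bF^{-1}\le\bY\le\bF^{-1}$. There is a symmetric matrix $\bZ$ with $\frac12\bF^{-1}\le\bZ\le\bF^{-1}$ whose application takes $O(\sqrt\kappa)$ applications of $\bY$ and $\bF$.
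\end{lemma}
\begin{proof}
A scaled Chebyshev polynomial $\pi$ of degree $O(\sqrt\kappa)$ satisfies $\pi(0)=1$ and $|\pi|\le1/3$ on $[\kappa^{-1},1]$. Take $\bZ=\frac34(\bI-\pi(\bY\bF))\bF^{-1}$.
\end{proof}

\section{Iteration for matrices that are elliptic along lines}\label{sec:lines}
This section is purely algebraic. Let $\mathcal I$ be a finite set, whose elements we call lines, and let $N=2^J$ with $J\ge1$. We consider vectors $z=(z_{\alpha,i})$ with $\alpha\in\mathcal I$ and $0\le i\le N$, of length $n_L=|\mathcal I|(N+1)$. For $\beta\in\{0,1\}$ let
\[
\bL_\beta[z]=\sum_{\alpha\in\mathcal I}\Big(\sum_{i=1}^N(z_{\alpha,i}-z_{\alpha,i-1})^2+\frac\beta N z_{\alpha,0}^2\Big).
\]
We omit the index $\beta$ when its value is irrelevant.
\begin{definition}
A symmetric matrix $\bG$ has \emph{$\mu$ diagonals}, $\mu\ge1$, if for each $\alpha\in\mathcal I$ the pair $(\alpha',i'-i)$ takes at most $\mu$ values as $\bG_{(\alpha,i),(\alpha',i')}$ runs through the nonzero entries in the rows of $\alpha$.
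\end{definition}
We wish to invert a matrix $\bH$ such that
\begin{align}\label{eq:class}
\bH=\bL+\bG\ \text{ is positive definite},\qquad 0\le\bG\le\bI,\qquad \bG\text{ has $\mu$ diagonals}.
\end{align}
Nothing is assumed about the signs of the entries of $\bG$, their variation, or the kernel of $\bG$.

\subsection{Damped coarse matrices}
For $0\le l\le J$, let $V_l$ be the space of vectors that are, on each line, affine in $i$ between consecutive multiples of $2^l$. The values at these multiples are the coordinates in $V_l$, and $\bP_l$ is the matrix of the inclusion $V_{l+1}\subset V_l$. The expressions $\bL[z]$, $\bG[z]$ and $|z|$ always refer to $z$ as an element of $V_0$. We define the positive definite matrix $\bH_l$ on $V_l$ by
\begin{align}\label{eq:Hl}
\bH_l[z]=\bL[z]+\bG_l[z],\qquad \bG_l[z]=4^{-l}\bG[z],\qquad z\in V_l .
\end{align}
In particular $\bH_0=\bH$, and
\begin{align}\label{eq:four}
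4\bH_{l+1}[v]=4\bL[v]+\bG_l[v]\qquad\text{for }v\in V_{l+1}.
\end{align}
For $l<J$, every $z\in V_l$ has a unique splitting $z=v+w$, where $v\in V_{l+1}$ and $w\in V_l$ vanishes at the multiples of $2^{l+1}$. Let $\hat w$ be the vector of values of $w$ at the odd multiples of $2^l$.

\begin{lemma}\label{lem:split}
This splitting satisfies
\[
\bL[z]=\bL[v]+\bL[w],\qquad \bL[w]=2^{1-l}|\hat w|^2,\qquad \bG_l[w]\le\bL[w].
\]
\end{lemma}
\begin{proof}
Between two consecutive multiples of $2^{l+1}$, the differences of $v$ are constant and those of $w$ sum to zero. Together with $w_{\alpha,0}=0$, this gives the first identity. On such an interval, $w$ is a multiple of a hat function of height one. The squared differences of the hat function sum to $2^{1-l}$, which gives the second identity. Its values lie in $[0,1]$ and sum to $2^l$. Hence $\bG[w]\le|w|^2\le2^l|\hat w|^2\le4^l\bL[w]$.
\end{proof}

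Let $\bO_l$ be the diagonal matrix on $V_l$ that keeps the coordinates at the odd multiples of $2^l$ and sets the others to zero. The next lemma is the key estimate. It matters that the coefficient of $\theta$ in its conclusion is exactly four.

\begin{lemma}\label{lem:twolevel}
Let $\theta^{-1}\bH_{l+1}^{-1}\le\bY\le\bH_{l+1}^{-1}$ for some $\theta\ge1$, and set
\begin{align}\label{eq:Zl}
\bZ_l=\frac{\theta}{\theta+1}\Big(\frac14\bP_l\bY\bP_l\tp+\frac{2^{l-2}}{\theta}\bO_l\Big).
\end{align}
Then $(4\theta+4)^{-1}\bH_l^{-1}\le\bZ_l\le\bH_l^{-1}$.
\end{lemma}
\begin{proof}
In the coordinates $(v,\hat w)$, the matrix \eqref{eq:Zl} is block diagonal. By Lemma~\ref{lem:split}, its inverse is given by
\[
\bZ_l^{-1}[z]=(1+\theta^{-1})\big(4\bY^{-1}[v]+2\theta\bL[w]\big).
\]
Lemma~\ref{lem:split} also shows that $\bG_l[v]\le2\bG_l[z]+2\bG_l[w]\le2\bG_l[z]+2\bL[w]$. Using $\bY^{-1}\le\theta\bH_{l+1}$ and \eqref{eq:four}, we obtain
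\begin{align*}
\bZ_l^{-1}[z]&\le(\theta+1)\big(4\bL[v]+\bG_l[v]+2\bL[w]\big)\\
&\le(\theta+1)\big(4\bL[z]+2\bG_l[z]\big)\le(4\theta+4)\bH_l[z].
\end{align*}
Conversely, Young's inequality gives $\bG_l[z]\le(1+\theta^{-1})\bG_l[v]+(1+\theta)\bG_l[w]$. Using $\bH_{l+1}\le\bY^{-1}$ and \eqref{eq:four}, we conclude that
\begin{align*}
\bH_l[z]&\le\bL[v]+(1+\theta^{-1})\bG_l[v]+(2+\theta)\bL[w]\\
&\le(1+\theta^{-1})\big(4\bL[v]+\bG_l[v]+2\theta\bL[w]\big)\le\bZ_l^{-1}[z].\qedhere
\end{align*}
\end{proof}

\subsection{Multilevel algorithm and complexity}
Suppose that $\kappa_J^{-1}\bH_J^{-1}\le\bZ_J\le\bH_J^{-1}$. For $l=J-1,\dots,0$ we set
\begin{align}\label{eq:recursion}
a_l=\frac1{\kappa_{l+1}},\qquad\theta_l=\frac{(1+a_l)^2}{4a_l},\qquad\kappa_l=4\theta_l+4,
\end{align}
and we define $\bZ_l$ by \eqref{eq:Zl} with $\theta=\theta_l$ and
\[
\bY=\frac4{(1+a_l)^2}\big((1+a_l)\bZ_{l+1}-\bZ_{l+1}\bH_{l+1}\bZ_{l+1}\big).
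\]
The resulting W-cycle is listed in Algorithm~\ref{alg:cycle}.

\begin{algorithm}
\caption{Apply $\bZ_l$, with parameters as in \eqref{eq:recursion}.\label{alg:cycle}}
\begin{algorithmic}[1]
\Function{Cycle}{$l,f$}
\State \textbf{if} $l=J$ \textbf{then return} $\bZ_Jf$
\State $y=$ \Call{Cycle}{$l+1,\bP_l\tp f$}
\State $y'=$ \Call{Cycle}{$l+1,\bH_{l+1}y$}
\State $v=((1+a_l)y-y')/(1+a_l)^2$
\State \textbf{return} $(\theta_l\bP_lv+2^{l-2}\bO_lf)/(\theta_l+1)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lines}
Let \eqref{eq:class} hold. Then
\[
(\kappa_J+7J)^{-1}\bH^{-1}\le\bZ_0\le\bH^{-1}.
\]
The matrices $\bH_l$ can be computed and stored with $O(\mu n_L)$ operations. One application of $\bZ_0$ takes $O(\mu n_LJ)$ operations and $N$ applications of $\bZ_J$. All constants are absolute.
\end{theorem}
\begin{proof}
Assume that the spectrum of $\bZ_{l+1}\bH_{l+1}$ lies in $[a_l,1]$. The polynomial $t\mapsto4t(1+a_l-t)/(1+a_l)^2$ maps this interval into $[\theta_l^{-1},1]$. Hence $\bY$ satisfies the hypothesis of Lemma~\ref{lem:twolevel}, and the spectrum of $\bZ_l\bH_l$ lies in $[\kappa_l^{-1},1]$. The spectral bound follows by induction from
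\[
\kappa_l=\kappa_{l+1}+6+\kappa_{l+1}^{-1}\le\kappa_{l+1}+7 .
\]
A diagonal $i'-i=k$ of $\bG$ couples the hat functions of $V_l$ centered at $2^lj$ and $2^lj'$ only if $|2^l(j'-j)-k|<2^{l+1}$. This leaves at most four values for $j'-j$. Therefore $\bH_l$ has at most $4\mu+3$ entries per row, and its order is at most $2^{1-l}n_L$. Computing the restrictions of $\bL$ and $\bG$ level by level thus costs $O(\mu n_L)$ in total. Level $l<J$ is visited $2^l$ times, at a cost of $O(\mu2^{-l}n_L)$ per visit, and level $J$ is visited $2^J=N$ times.
\end{proof}

The coarsest space $V_J$ has two unknowns per line. We use two choices for $\bZ_J$.

\begin{lemma}\label{lem:coarse}
Let \eqref{eq:class} hold, and assume one of the following.
\begin{itemize}
\item[(i)] $d\in\{2,3\}$, $\mathcal I\subset\{1,\dots,M\}\times\{0,\dots,N\}^{d-1}$, and $\bG$ couples the lines $(m,j)$ and $(m',j')$ only if $|j-j'|\le\mu'$.
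\item[(ii)] $\beta=1$.
\end{itemize}
In case (i) one can take $\kappa_J=1$, with $O(N^d)$ operations for the setup of $\bZ_J$ and $O(N^d\log N)$ for $N$ applications. The constants depend only on $M$ and $\mu'$. In case (ii) one can take $\kappa_J=5$, and $N$ applications of $\bZ_J$ cost $O(n_L)$.
\end{lemma}
\begin{proof}
In case (i) take $\bZ_J=\bH_J^{-1}$. For $d=2$, $\bH_J$ is a band matrix of order $O(N)$ and bounded bandwidth. For $d=3$, group the indices $j$ into squares of side $\lceil\mu'\rceil$. Then $\bH_J$ has a nine-point stencil with blocks of bounded size on a square grid of side $O(N)$. Nested dissection \cite{Geo73} computes its Cholesky factor, which has $O(N^2\log N)$ entries, in $O(N^3)$ operations.

In case (ii), the inequality $z_{\alpha,i}^2\le2z_{\alpha,0}^2+2N\sum_k(z_{\alpha,k}-z_{\alpha,k-1})^2$ gives $|z|^2\le4N^2\bL_1[z]$. Hence $\bL_1\le\bH_J\le5\bL_1$ on $V_J$. We take for $\bZ_J$ the inverse of the restriction of $5\bL_1$ to $V_J$, which consists of $2\times2$ blocks.
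\end{proof}

\begin{corollary}\label{cor:grid}
Let $d\in\{2,3\}$, and let $\bF$ be a symmetric positive definite matrix on the grid $\{0,\dots,N\}^d$ that couples only points of distance at most $\mu'$. Assume that, for some $\Lambda\ge1$,
\[
\Lambda^{-1}\sum_{i=1}^N\sum_{j\in\{0,\dots,N\}^{d-1}}(z_{i,j}-z_{i-1,j})^2\le\bF[z]\le|z|^2\qquad\text{for all }z .
\]
Then, after $O(N^d)$ operations, a symmetric matrix $\bZ$ with $\frac12\bF^{-1}\le\bZ\le\bF^{-1}$ can be applied in $O(\sqrt\Lambda\,N^d\log^{3/2}N)$ operations. The constants depend only on $\mu'$.
\end{corollary}
\begin{proof}
The matrix $\bH=\bL_0+\bF$ satisfies \eqref{eq:class} and $\bF\le\bH\le(1+\Lambda)\bF$. Apply Theorem~\ref{thm:lines}, Lemma~\ref{lem:coarse}(i) and Lemma~\ref{lem:cheb}.
\end{proof}

\section{Inversion of transport on unstructured meshes}\label{sec:transport}
\subsection{Transfer to a grid of lines}
In general, interpolation from an aligned grid to an unstructured mesh is not stable in the anisotropic energy. We do not need such stability, because the error it causes becomes part of $\bG$. It suffices that sampling on the lines is stable and has a local left inverse that is bounded in $L^2$.

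\begin{theorem}\label{thm:fem}
Let the mesh and the sets $R_m$ be as in (A1) and (A3). Let $b\in\RR^d$ be a unit vector and $w_1,\dots,w_M>0$. Let $\bF$ be a symmetric matrix on $\XX_h$ that couples only nodes of a common element and satisfies
\begin{align}\label{eq:hyp}
\Lambda^{-1}\sum_{m=1}^Mw_mh^2\|b\cdot\nabla u\|_{R_m}^2\le\bF[u]\le\sum_{m=1}^Mw_m\|u\|_{R_m}^2\qquad\text{for all }u\in\XX_h .
\end{align}
Let $\bDelta\ge0$ be diagonal, with $\bF+\bDelta$ positive definite. Then, after $O(n_R)$ operations, a symmetric matrix $\bZ$ with
\[
\tfrac12(\bF+\bDelta)^{-1}\le\bZ\le(\bF+\bDelta)^{-1}
\]
can be applied in $O(n_R\log^{3/2}n_R)$ operations. The constants depend only on $R$, $\rho$, $p$, $M$ and $\Lambda$.
\end{theorem}
\begin{proof}
\emph{Step 1: Large diagonal entries.} For a node $\nu$, let $m(\nu)$ maximize $w_m$ among the subdomains that contain $\nu$, and put $\omega_\nu=h^dw_{m(\nu)}$. By equivalence of norms on each element,
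\begin{align}\label{eq:nodal}
\sum_mw_m\|u\|_{R_m}^2\simeq\sum_\nu\omega_\nu u(\nu)^2 .
\end{align}
Let $\XX'$ be spanned by the basis functions with $\bDelta_{\nu\nu}\le\omega_\nu$, and $\XX''$ by the remaining ones. Write $u=u'+u''$ accordingly. From \eqref{eq:hyp} and \eqref{eq:nodal} we get $(\bF+\bDelta)[u'']\lesssim\bDelta[u'']\le(\bF+\bDelta)[u]$. The triangle inequality then yields
\[
(\bF+\bDelta)[u]\simeq\bF'[u']+\bDelta[u''],
\]
where $\bF'$ is the restriction of $\bF+\bDelta$ to $\XX'$. It remains to precondition $\bF'$. This matrix satisfies the lower bound in \eqref{eq:hyp}, and $\bF'[u]\lesssim\sum_\nu\omega_\nu u(\nu)^2$ on $\XX'$.

\emph{Step 2: Sampling.} Let $\delta=\rho h/(2p+2)$, and let $N$ be the smallest power of two with $N\delta\ge1$, so that $N^d\simeq n_R$. Choose Cartesian coordinates in which $b$ is the first unit vector and $\overline R\subset[0,N\delta]^d$. Put $r_{i,j}=\delta(i,j)$ for $0\le i\le N$ and $j\in\{0,\dots,N\}^{d-1}$.

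For $\alpha=(m,j)$, call the index $(\alpha,i)$ \emph{active} if $r_{i,j}\in R_m$. Let $\mathcal I$ consist of those $\alpha$ that have an active index. By convexity, the active indices of a line are consecutive. For $u\in\XX'$ define
\[
(\bPi u)_{\alpha,i}=(h^dw_m)^{1/2}\,u(r_{i,j})\qquad\text{if $(\alpha,i)$ is active},
\]
and continue $\bPi u$ by constants to both ends of each line.

Only consecutive active indices contribute to $\bL_0[\bPi u]$. The segment between the corresponding points lies in $R_m$, so that
\[
|u(r_{i,j})-u(r_{i-1,j})|^2\le\delta^2\max_T\|b\cdot\nabla u\|^2_{L^\infty(T)}\lesssim h^{2-d}\max_T\|b\cdot\nabla u\|_T^2,
\]
where $T$ runs through the elements of $R_m$ that meet the segment. Each element meets a bounded number of segments and grid points. Hence
\begin{align}\label{eq:sampling}
\bL_0[\bPi u]\lesssim\bF'[u],\qquad|\bPi u|_{\rm act}^2\lesssim\sum_\nu\omega_\nu u(\nu)^2,
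\end{align}
where $|\cdot|_{\rm act}$ is the Euclidean norm of the active entries.

\emph{Step 3: A local left inverse.} By the choice of $\delta$, every element contains a cubic array of $(p+1)^d$ neighboring grid points. For each node $\nu$ of $\XX'$, choose an element $T\subset R_{m(\nu)}$ that contains $\nu$, and such an array in $T$. Given $z$, interpolate the values $z_{(m(\nu),j),i}$ on this array by a polynomial $\pi_\nu$ of degree at most $p$ in each variable. Define $\bQ z\in\XX'$ by
\[
(\bQ z)(\nu)=\omega_\nu^{-1/2}\pi_\nu(\nu).
\]
The interpolation reproduces polynomials of total degree $p$, so $\bQ\bPi=\bI$. The node $\nu$ has distance at most $h\lesssim\delta$ from the array. Therefore $\pi_\nu(\nu)$ is a linear combination of $(p+1)^d$ entries of $z$ with bounded coefficients. Each entry is used for a bounded number of nodes, and we obtain
\begin{align}\label{eq:Qbound}
\sum_\nu\omega_\nu(\bQ z)(\nu)^2\lesssim|z|^2 .
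\end{align}

\emph{Step 4: The matrix on the lines.} By Step~1, \eqref{eq:sampling} and \eqref{eq:Qbound}, there is a constant $1\le C_1\lesssim1$ such that
\[
\bG[z]=C_1^{-1}\big(\bF'[\bQ z]+|z-\bPi\bQ z|_{\rm act}^2\big)
\]
satisfies $0\le\bG\le\bI$. This matrix couples only indices whose grid points have distance at most $4h$. Hence it has $O(1)$ diagonals, can be assembled in $O(n_R)$ operations, and falls under case (i) of Lemma~\ref{lem:coarse}.

Let $\bH=\bL_0+\bG$. If $\bH[z]=0$, then $\bQ z=0$, so the active entries of $z$ vanish. Since $z$ is also constant on each line, $z=0$. Thus \eqref{eq:class} holds. Moreover,
\[
\bF'[\bQ z]\le C_1\bH[z],\qquad\bH[\bPi u]=\bL_0[\bPi u]+C_1^{-1}\bF'[u]\lesssim\bF'[u].
\]
Lemma~\ref{lem:fictitious} and Theorem~\ref{thm:lines} now give
\[
(1+7J)^{-1}(\bF')^{-1}\lesssim\bQ\bZ_0\bQ\tp\lesssim(\bF')^{-1}.
\]
Together with the inverse of $\bDelta$ on $\XX''$, this is a preconditioner for $\bF+\bDelta$ with condition number $O(\log n_R)$, setup cost $O(n_R)$ and application cost $O(n_R\log n_R)$. After scaling it by a constant, we apply Lemma~\ref{lem:cheb}.
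\end{proof}

\subsection{Application of $\bE_0^{-1}$}
We can now prove the first main result.
\begin{theorem}\label{thm:sweep}
Assume (A1). Let $\sigma,\sigma'$ be positive and elementwise constant, and let (A3) hold with $\sigma$ in place of $\st$. Then, after $O(n_Sn_R)$ operations, a symmetric matrix $\bZ$ with
\[
\tfrac12\bE_{\sigma,\sigma'}^{-1}\le\bZ\le\bE_{\sigma,\sigma'}^{-1}
\]
can be applied in $O(n_Sn_R\log^{3/2}n_R)$ operations. The constants depend only on $R$, $\rho$, $p$, $M$ and $\chi_0$. In particular, this holds for $\bE_0$ under (A1)--(A4).
\end{theorem}
\begin{proof}
The matrix \eqref{eq:Esigma} has one diagonal block for each union $K$ of two opposite angular cells. This block has the quadratic form
\[
\int_R\sigma^{-1}\nabla u\cdot D_K\nabla u+|K|\int_R\sigma'u^2+\int_{\partial R}\Big(\int_K|s\cdot n|\,ds\Big)u^2,\qquad u\in\XX_h,
\]
where $D_K=(\int_Ks_is_j\,ds)_{i,j\le d}$. The last two terms are sums of mass matrices of elements and boundary faces with nonnegative constant weights. Their sum is thus equivalent to its diagonal $\bDelta$, with constants depending only on $p$ and $d$.

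Let $\bF$ be the matrix of the first term. Let $\lambda_K>0$ be the largest eigenvalue of $D_K$, with unit eigenvector $b$. Then
\[
\lambda_K(b\cdot\xi)^2\le\xi\cdot D_K\xi\le\lambda_K|\xi|^2\qquad\text{for }\xi\in\RR^d .
\]
In view of the inverse inequality $\|\nabla u\|_T^2\le C_Ih^{-2}\|u\|_T^2$, condition \eqref{eq:hyp} holds with $w_m=C_I\lambda_Kh^{-2}/\min_{T\subset R_m}\sigma|_T$ and $\Lambda=C_I\chi_0$. We apply Theorem~\ref{thm:fem} to each block, and then Lemma~\ref{lem:cheb} with $\kappa\lesssim1$.
\end{proof}

\begin{remark}
For $c<1$, it is shown in \cite[Section~3]{DPS} that the even-parity matrix lies between $(1-c)\bE_0$ and $\bE_0$. If $\bZ$ is used as the preconditioner $\bP_1$ of that paper, the Richardson iteration considered there thus contracts with rate at most $(1+c)/2$, for any correction subspace.
\end{remark}

\subsection{Curved directions}
Case (ii) of Lemma~\ref{lem:coarse} places no restriction on how the lines are arranged. This allows us to treat diffusion along a variable field, such as heat conduction in a magnetized plasma, cf.~\cite{SAWT}. The field lines may be closed or chaotic. This subsection is not used in Section~\ref{sec:full}.

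\begin{theorem}\label{thm:curved}
Let $R\subset\RR^d$, $d\ge2$, be a polytope of diameter one, not necessarily convex, with a spatial mesh as in (A1). Let $b$ be a Lipschitz unit vector field on a neighborhood of $\overline R$. Let $D$ be a measurable symmetric tensor with $(b\cdot\xi)^2\le\xi\cdot D\xi\le\Lambda|\xi|^2$ a.e., and let $\sigma\ge1$ be constant. On $\XX_h\cap H_0^1(R)$ consider
\[
\bF[u]=\int_R\nabla u\cdot D\nabla u+\sigma^2u^2 .
\]
Given $\bF$ and the flow of $b$, a symmetric matrix $\bZ$ with $\frac12\bF^{-1}\le\bZ\le\bF^{-1}$ can be set up in $O(n_R)$ operations and evaluations of the flow, and applied in $O(n_R\log^{3/2}n_R)$ operations. The constants depend only on $R$, $\rho$, $p$, $b$ and $\Lambda$.
\end{theorem}
\begin{proof}
If $\sigma h\ge1$, then $\bF$ is equivalent to its diagonal. We therefore assume $\sigma h<1$, so that $\bF[u]\lesssim h^{-2}\|u\|_R^2$. We extend finite element functions by zero.

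Let $\Phi_t$ be the flow of $b$. For $r_0\in\overline R$ and $y\in b(r_0)^\perp\cong\RR^{d-1}$, put $\Psi(t,y)=\Phi_t(r_0+y)$. This map differs from the isometry $(t,y)\mapsto r_0+tb(r_0)+y$ by
\[
\int_0^t\big(b(\Phi_\tau(r_0+y))-b(r_0)\big)\,d\tau,
\]
which has Lipschitz constant $O(\ell)$ on $(-10d\ell,10d\ell)^d$. Fix $\ell$, independently of $r_0$, such that this constant is at most $1/4$. Then $\Psi$ is bi-Lipschitz on this cube. We call its image the large box, and $\Psi([-\ell,\ell]^d)$ the small box. The small box contains the ball of radius $3\ell/4$ about $r_0$, and its $3\ell$-neighborhood lies in the large box.

Cover $\overline R$ by finitely many balls of radius $\ell/2$ centered in $\overline R$, with associated maps $\Psi_m$. We may assume $h\le\ell/4$, since otherwise $n_R$ is bounded. Then each element lies in a small box. Let $\delta=2\ell/N$, where $N$ is a power of two and $\delta\simeq h$. For $\alpha=(m,j)$ with $j\in\{0,\dots,N\}^{d-1}$, set
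\[
r_{\alpha,i}=\Psi_m\big(\delta(i,j)-(\ell,\dots,\ell)\big),\qquad(\bPi u)_{\alpha,i}=h^{d/2-1}u(r_{\alpha,i}).
\]
Freezing $b$ on an element and using inverse inequalities, we find
\[
\|b\cdot\nabla u\|_{L^\infty(T)}\lesssim h^{-d/2}\big(\|b\cdot\nabla u\|_T+\|u\|_T\big).
\]
Integration along the field lines gives $\bL_0[\bPi u]\lesssim\bF[u]$, as in \eqref{eq:sampling}. Averaging $z_{\alpha,0}^2\le2z_{\alpha,i}^2+2(z_{\alpha,i}-z_{\alpha,0})^2$ over $i$ shows that $\bL_1[z]\le3\bL_0[z]+2N^{-2}|z|^2$. Since $N^{-2}|\bPi u|^2\lesssim\|u\|_R^2$, we obtain $\bL_1[\bPi u]\lesssim\bF[u]$.

For each element $T$, choose a small box containing it, and consider the sample points of this box that lie in $T$. Every point of the inscribed ball of $T$, shrunk by a factor of two, is within $O(\delta)$ of such a point if $\delta/h$ is small. For polynomials $\pi$ of degree $p$, equivalence of norms and the inverse inequality then give
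\[
\|\pi\|_{L^\infty(T)}\lesssim\max|\pi(r_{\alpha,i})|+(\delta/h)\|\pi\|_{L^\infty(T)} .
\]
We take $\delta/h$ so small that the last term can be absorbed. For each interior node, define the value of $\bQ z$ by the polynomial least-squares fit of $h^{1-d/2}z$ on one adjacent element. Then $\bQ\bPi=\bI$ and $\bF[\bQ z]\le C_1|z|^2$ with $1\le C_1\lesssim1$. The matrix $\bG=C_1^{-1}\bQ\tp\bF\bQ$ couples only points of distance at most $3h$.

Suppose that $\bG$ couples the line $\alpha$ to a line of the box $m'$. Since $\alpha$ has length $2\ell$, it lies in the large box $m'$. Being a field line, it satisfies $\Psi_{m'}^{-1}(r_{\alpha,i})=(t_0+i\delta,y_0)$ with $t_0,y_0$ independent of $i$. As $\Psi_{m'}^{-1}$ is Lipschitz, the entries that couple $(\alpha,i)$ to $((m',j'),i')$ involve only $O(1)$ pairs $(j',i'-i)$. Thus $\bG$ has $O(1)$ diagonals, and $\bH=\bL_1+\bG$ satisfies \eqref{eq:class}. Finally, $\bF[\bQ z]\le C_1\bH[z]$ and $\bH[\bPi u]\lesssim\bF[u]$. The assertion follows from Lemma~\ref{lem:fictitious}, Theorem~\ref{thm:lines}, Lemma~\ref{lem:coarse}(ii) and Lemma~\ref{lem:cheb}.
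\end{proof}

\section{Iteration for the mixed system}\label{sec:full}
We solve \eqref{eq:mixed} by MINRES with a block diagonal preconditioner, a possibility mentioned in the conclusions of \cite{DPS}. Write $\bC^\pm=\bM^\pm-\bK^\pm$. By (A2) and (A4), $\bC^+\ge0$ and $\bC^-$ is positive definite. Errors are measured in the norm induced by
\[
\bN=\operatorname{diag}\big(\bR+\bC^++\bA\tp(\bC^-)^{-1}\bA,\ \bC^-\big).
\]
The first block is the even-parity matrix of \cite{DPS}. It is positive definite also for $c=1$, because $\sgrad u=0$ and $\bR[u]=0$ imply $u=0$.

\subsection{Comparison with a reference medium}
The following lemma is a quantitative form of the usual inf-sup argument, cf.~\cite{ES12}.
\begin{lemma}\label{lem:infsup}
Let $\gamma^{-1}\bC_*^\pm\le\bC^\pm\le\gamma\bC_*^\pm$ with $\gamma\ge1$, and define $\bN_*=\operatorname{diag}(\bN_*^+,\bC_*^-)$ like $\bN$, with $\bC_*^\pm$ in place of $\bC^\pm$. Then $\gamma^{-1}\bN_*\le\bN\le\gamma\bN_*$, and the moduli of the eigenvalues of $\bN_*^{-1}\bB$ lie in $[1/(4\gamma),2\gamma]$.
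\end{lemma}
\begin{proof}
The first claim follows term by term. In the norm of $\bN_*$, the diagonal part of $\bB$ is bounded by $\gamma$ and the off-diagonal part by one, which gives the upper bound. For $x=(u,v)$, put $w=(\bC_*^-)^{-1}\bA u$ and $y=(u,-v-w/\gamma)$. Then $\bN_*[y]\le4\bN_*[x]$, and
\[
y\tp\bB x=(\bR+\bC^+)[u]+\bC^-[v]+\gamma^{-1}\bC_*^-[w]+\gamma^{-1}w\tp\bC^-v .
\]
The modulus of the last term is at most $\frac12\bC^-[v]+\frac1{2\gamma}\bC_*^-[w]$. Hence $y\tp\bB x\ge\bN_*[x]/(2\gamma)$, which gives the lower bound.
\end{proof}

\subsection{Subspace correction}
Let $\bar u$ denote the angular mean of $u$. For a constant $\sigma>0$ consider the isotropically scattering reference medium
\begin{align}\label{eq:reference}
\bC_*^+[u]=\sigma\|u-\bar u\|^2+\sigma\Big(\frac{\sa}{\st}\bar u,\bar u\Big),\qquad\bC_*^-[v]=\sigma\|v\|^2 .
\end{align}
Then $\bN_*^+[u]=\sigma^{-1}\|\sgrad u\|^2+\bC_*^+[u]+\bR[u]$. Let $\bP$ embed $\XX_h$ into $\WW_h^+$ as functions independent of $s$. The matrix $\bF_c=\bP\tp\bN_*^+\bP$ is the diffusion matrix
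\begin{align}\label{eq:diffusion}
\bF_c[\varphi]=4\pi\Big(\frac1{3\sigma}\|\nabla\varphi\|_R^2+\sigma\int_R\frac{\sa}{\st}\varphi^2+\frac12\|\varphi\|_{\partial R}^2\Big).
\end{align}
The next lemma is a fully discrete counterpart, without explicit constants, of the uniform estimates in \cite{S26b}. We take from there the use of an extension into an absorbing exterior; see also \cite{ES19}.

\begin{lemma}\label{lem:dsa}
Under (A1) and (A2), $(\bN_*^+)^{-1}\simeq\bE_{\sigma,\sigma}^{-1}+\bP\bF_c^{-1}\bP\tp$, with constants depending only on $R$, $\rho$ and $p$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:fictitious} with $\bH=\operatorname{diag}(\bE_{\sigma,\sigma},\bF_c)$ and $\bQ(v,\varphi)=v+\bP\varphi$. Since $\bN_*^+\le\bE_{\sigma,\sigma}$, its first hypothesis holds with $c_1=2$. Fix $u\in\WW_h^+$ and write $e=\bN_*^+[u]$. We have $\bE_{\sigma,\sigma}[v]\le\bN_*^+[v]+\sigma\|v\|^2$ and $\sigma\|u-\bar u\|^2\le e$. It therefore suffices to find $\varphi\in\XX_h$ with
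\begin{align}\label{eq:stable}
\bF_c[\varphi]+\sigma\|\bar u-\varphi\|_R^2\lesssim e .
\end{align}

If $\sigma h\ge1$, take $\varphi=\bar u$. Inverse inequalities give
\[
\bN_*^+[u-\bar u]\lesssim(\sigma^{-1}h^{-2}+\sigma+h^{-1})\|u-\bar u\|^2\lesssim e,
\]
and \eqref{eq:stable} follows from the triangle inequality.

Now let $\sigma h<1$. For almost every $s$, extend $u(s,\cdot)$ to $\RR^d$ as follows. For $r\in\partial R$ and $t\,s\cdot n(r)>0$, put $u(s,r+ts)=e^{-\sigma|t|}u(s,r)$. On lines that miss $R$, put $u=0$. This is well defined by convexity. The volume element along these rays is $|s\cdot n|\,dt\,dr$, so that
\[
\int_S\int_{\RR^d\setminus R}\big(\sigma u^2+\sigma^{-1}|\sgrad u|^2\big)=\bR[u].
\]
Let $f=\bar u$ in $R$ and $f=0$ outside. Then
\[
\sigma\|u-f\|_{S\times\RR^d}^2+\sigma^{-1}\|\sgrad u\|^2_{S\times\RR^d}\le e .
\]
For fixed $s$ we have $\|f(\cdot+ts)-f\|_{\RR^d}\le2\|u(s,\cdot)-f\|_{\RR^d}+|t|\,\|\sgrad u(s,\cdot)\|_{\RR^d}$. Hence
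\begin{align}\label{eq:shift}
\int_S\|f(\cdot+ts)-f\|_{\RR^d}^2\,ds\le8e/\sigma\qquad\text{for }|t|\le1/\sigma .
\end{align}
Let $\zeta$ be a fixed smooth function with integral one and support in the unit ball of $\RR^3$, and put $\psi(r)=\int\zeta(y)f(r+y/\sigma)\,dy$. Both $\psi-f$ and $\sigma^{-1}\nabla\psi$ are integrals of $f(r+y/\sigma)-f(r)$ against bounded functions of $y$ supported in the unit ball. Polar coordinates in $y$ and \eqref{eq:shift} give
\[
\sigma\|\psi-f\|_{\RR^d}^2+\sigma^{-1}\|\nabla\psi\|_{\RR^d}^2\lesssim e .
\]
The outer normal rays from the faces of $R$ are disjoint, and $f$ vanishes on them. Integrating the derivative of $\psi^2$ along these rays yields
\[
\|\psi\|_{\partial R}^2\le2\|\psi-f\|_{\RR^d}\|\nabla\psi\|_{\RR^d}\lesssim e .
\]
Finally, let $\varphi\in\XX_h$ be the Scott--Zhang interpolant \cite{SZ90} of $\psi|_R$, which satisfies
\[
\|\nabla\varphi\|_R^2+h^{-2}\|\varphi-\psi\|_R^2+h^{-1}\|\varphi-\psi\|_{\partial R}^2\lesssim\|\nabla\psi\|_R^2\lesssim\sigma e .
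\]
Since $\sigma h<1$, we obtain $\sigma^{-1}\|\nabla\varphi\|_R^2+\|\varphi\|_{\partial R}^2+\sigma\|\bar u-\varphi\|_R^2\lesssim e$. The absorption term in \eqref{eq:diffusion} is bounded by writing $\varphi=\bar u+(\varphi-\bar u)$ and using $\sa\le\st$. This proves \eqref{eq:stable}.
\end{proof}

\subsection{Full algorithm and complexity}
\begin{theorem}\label{thm:full}
Assume (A1)--(A4), and let $\Theta$ be given by \eqref{eq:Theta}. A preconditioner can be set up in $O(n_Sn_R)$ operations such that, for every right-hand side and every $0<\varepsilon<1$, the MINRES iterates $x_k$ with $x_0=0$ and the solution $x$ of \eqref{eq:mixed} satisfy
\[
\bN[x-x_k]^{1/2}\le\varepsilon\,\bN[x]^{1/2}\qquad\text{after}\qquad k=O\big(\Theta\log(2\Theta/\varepsilon)\big)\text{ steps}.
\]
Each step takes one multiplication by $\bK^+$ and by $\bK^-$, and $O(n_Sn_R\log^{3/2}n_R)$ further operations. The constants depend only on $R$, $\rho$, $p$, $M$ and $\chi_0$. With $\chi/(1-g)$ in place of $\Theta$, the statement holds without (A3), and the constants depend only on $R$, $\rho$ and $p$.
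\end{theorem}
\begin{proof}
For each of the two terms in \eqref{eq:Theta}, we choose $\bC_*^\pm$ such that Lemma~\ref{lem:infsup} holds with $\gamma^2$ equal to that term.

For the first term, let $c<1$ and $\bC_*^\pm=\sqrt{1-c}\,\bM^\pm$. Since $(1-c)\bM^\pm\le\bC^\pm\le\bM^\pm$, we can take $\gamma^2=1/(1-c)$. Here $\bN_*^+=\bE_{\sigma,\sigma}$ with $\sigma=\sqrt{1-c}\,\st$, and Theorem~\ref{thm:sweep} applies.

For the second term, use \eqref{eq:reference} with $\sigma^2=(1-g)\min\st\max\st$, and let $\gamma^2=\chi/(1-g)$. On functions constant in $s$, the operator $\st-\sgs\mathcal S$ is multiplication by $\sa$, and $\gamma^{-1}\le\st/\sigma\le\gamma$. On functions with angular mean zero, it lies between $(1-g)\min\st=\sigma/\gamma$ and $\max\st=\gamma\sigma$. Thus the hypothesis of Lemma~\ref{lem:infsup} holds. By Lemma~\ref{lem:dsa}, we have to approximate $\bE_{\sigma,\sigma}^{-1}$ and $\bF_c^{-1}$. The former is covered by Theorem~\ref{thm:sweep} with $M=\chi_0=1$. The latter is covered by Theorem~\ref{thm:fem} with $M=1$ and any $b$, after the last two terms in \eqref{eq:diffusion} are replaced by their diagonal.

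In both cases $\bC_*^-$ is block diagonal with blocks of bounded size. We have thus constructed a symmetric matrix $\bZ\simeq\bN_*^{-1}$ with the asserted costs. Multiplications by $\bA$, $\bA\tp$, $\bM^\pm$ and $\bR$ cost $O(n_Sn_R)$. By Lemma~\ref{lem:infsup}, the ratio $\kappa$ of the largest to the smallest modulus of an eigenvalue of $\bZ\bB$ is $O(\gamma^2)$. After $2k$ steps, MINRES has reduced the $\bZ$-norm of the residual by at least the factor $2((\kappa-1)/(\kappa+1))^k$, see \cite{Wat15}. Passing from this norm to the $\bN$-norm of the error loses a factor $O(\gamma^3)$, again by Lemma~\ref{lem:infsup}. This proves the bound on the number of steps.
\end{proof}

\begin{remark}
For $g=0$, multiplication by $\bK^\pm$ costs $O(n_Sn_R)$. For Henyey--Greenstein scattering, one can use the compression of \cite{DPS}, or argue directly as follows. Truncating $\mathcal S$ after spherical harmonics of degree $j$ gives an operator of rank at most $(j+1)^2$ that still satisfies (A4). It changes $\bC^\pm$ by at most $\eta\,\bC^\pm$, where $\eta=g^{j+1}/(1-g)$. By Lemma~\ref{lem:infsup} with $\gamma=1$, the relative change of the solution is at most $8\eta$ if $\eta\le1/8$. For fixed $g$ and $\chi$, and given the moments of the angular basis functions, the total work for solving \eqref{eq:mixed} is therefore
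\[
O\Big(n_Sn_R\big(\log^{3/2}n_R+\log^2(2/\varepsilon)\big)\log(2/\varepsilon)\Big),
\]
uniformly in $c\le1$ and in the optical thickness.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
Under (A1)--(A4), the transport matrix of the mixed finite element method has a spectrally equivalent inverse of nearly linear complexity on unstructured meshes in two and three dimensions. This yields a complexity bound for the whole system in which no inner solver is left as a hypothesis. The multilevel method uses only locality, boundedness and ellipticity in one direction. Its cycle consists of sparse matrix-vector products, diagonal scalings and a direct solve in one dimension less, and its parameters are given explicitly by \eqref{eq:recursion}.

Several questions remain open. We do not know whether the factor $\log^{3/2}n_R$ can be removed for $d=3$, and our proofs do not cover graded meshes. The cost of inverting transport is independent of $g$ and of the jumps between subdomains, but our bound on the number of outer steps is not when $c$ is close to one. Finally, the results are operation counts in exact arithmetic. We have not carried out numerical experiments, and the sampling grids were chosen to make the proofs short, so the problem size at which the method overtakes sparse direct solvers remains to be determined.

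\end{document}
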